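\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=2cm]{geometry}

\newtheorem{thm}{THEOREM}[section]
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{definition}[thm]{DEFINITION}
\newtheorem{example}[thm]{EXAMPLE}
\newtheorem{proposition}[thm]{PROPOSITION}
\newtheorem{remark}[thm]{REMARK}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Lp}{\mathbb{L}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ee}{\mathbf{e}}

\begin{document}
\title{Reaching Random Targets with Deterministic Controls\\ in Polynomial Switched Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study which random terminal data can be approached by a polynomial system switched by a finite Markov chain, with multiplicative jumps and an unconstrained additive control. Suppose that the leading part $P$ of the drift has even degree, that $P$ and the control matrix $B$ do not depend on the mode, and that the jumps are invertible. We give three conditions under which \textit{non-random} controls approach, in probability, exactly the measurable functionals of the path of the coefficients: the system $\dot z=P(z)+Bv$ is controllable, $P$ is irreducible, and $P$ is neither one-dimensional nor the squaring map of a Jordan algebra. These conditions are necessary if the conclusion is to hold for all lower-order terms. For quadratic systems without state jumps in which only the source term switches, the approximation holds in $\Lp^p$, $p<\infty$. We also treat predictable controls in every degree at least two. There, controllability of the leading part in each mode gives approximate controllability in $\Lp^p$, $p<\infty$, whatever the jumps. Neither result holds for linear systems.
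\end{abstract}
\noindent\textbf{\textit{AMS MSC:}} 93B05, 93B27, 93E03, 17B66\\
\textbf{\textit{Keywords:}} Reachability; Approximate controllability; Polynomial switched system; Return method; Jordan algebra; Stochastic gene networks

\section{Introduction}
A switched system couples a mode $\Gamma_t$, which jumps at random times within a finite set $E$, with a state $X_t\in\R^n$ whose flow is dictated by the mode. In this paper the flows are polynomial. With $q$ the point measure of the switches, the state obeys
\[
dX_t=\big(P(X_t)+R_{\Gamma_t}(X_t)+Bu_t\big)dt+\int_EC(\Gamma_{t-},\theta)X_{t-}\,q(dt,d\theta),\qquad t\in[0,T].
\]
Here $P$ is homogeneous of degree $m\geq2$, the maps $R_\gamma$ have smaller degree and $u$ is the control. Hybrid models of gene networks are of this kind (cf. \cite{CDR}). The mode is then the state of the promoters, $X$ collects the concentrations, and reactions between two molecules give $m=2$. We ask which functionals $\xi$ of the switching history can be approached by $X_T$. The question can be read as one of steering, or as a test of the model against an observed datum $\xi$. In applications the promoters are usually not observed, and one signal is sent to a whole population of cells. It therefore matters how much of the history the control needs to know.

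For linear stochastic systems, reachability is handled by duality with backward equations. Exact controllability requires a control of full rank in the noise term (cf. \cite{Peng}). Approximate controllability was characterized in \cite{BQT} and \cite{G08} for Brownian systems with constant coefficients, and a classification for multidimensional noise is given in \cite{LW}. Linear switched systems were studied in \cite{GM} and \cite{GGR}. Goreac \cite{G18} characterized their approximately reachable targets through backward stochastic Riccati equations, and the resulting controls depend on the whole history of the mode. He pointed out that linear dynamics only cover reactions with a single reactant, and he proposed the polynomial case as the next problem. In that case the reachable set is no longer an affine space and duality is not available.

For deterministic nonlinear systems, the tools are geometric. They include saturation (\cite{JK}, \cite{AS05}; see \cite{RT} for tracking in quadratic systems) and the return method (\cite{Coron}). The results closest to ours concern the steering of many initial points, or of the whole flow, by a single control. We mention \cite{AS20} and \cite{CLT} for systems without drift, \cite{CLLS} for affine-invariant families containing a nonlinear field, \cite{AK} for a volume-preserving drift with additive control, and \cite{BP} for small-time control of diffeomorphisms. In these results the points to be steered are given at the outset. In our problem they are produced by a noise that keeps acting while the control is applied.

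We prove two theorems. The first (Theorem \ref{ThAdapted}) concerns predictable controls. In every degree $m\geq2$, controllability of the deterministic system $\dot z=P(z)+Bv$ implies approximate controllability in $\Lp^p$, $p<\infty$, for all lower-order terms and all jumps. Thus the obstructions which multiplicative noise creates for linear systems disappear. The main result (Theorem \ref{ThMain}) says that, in even degree, \textit{the control need not know the history at all}. Suppose in addition that $P$ is irreducible, that it is neither one-dimensional nor the squaring map of a Jordan algebra, and that the jumps are invertible. Then the targets approached in probability with non-random controls are exactly the functionals of the coefficient path. When the $R_\gamma$ are distinct, these are all the functionals of the mode. The conditions on $(P,B)$ are also necessary for this to hold with arbitrary lower-order terms. They are met, for instance, by a rigid body with one torque.

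The intuition is that the system can be made to record its own history. Short and large controls produce affine maps of the state. Conjugating the drift by these maps produces nonlinear ones. Cartan's classification of linear Lie algebras of infinite type shows that, outside the excluded cases, the maps obtained can rearrange any finite set. We use them to suspend the drift most of the time, and we release it briefly at some sampling times. Different sampled histories then lead to different points, and a last map sends each of these points close to the desired value.

Section \ref{SecPrel} sets up the model. Section \ref{SecBasic} deals with the leading part and with predictable controls. The main theorem and several examples are given in Section \ref{SecReach}. Section \ref{SecStruct} states the structural results behind it, and Section \ref{SecConcl} discusses what remains open. All the proofs are in Section \ref{SecProofs}.

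\section{Preliminaries}\label{SecPrel}
\subsection{General Notations}
The horizon $T>0$ is arbitrary and fixed. The mode $\Gamma$ is a right-continuous, time-homogeneous Markov chain on a finite set $E$, started at $\gamma_0$. Its completed filtration is $(\mathcal F_t)$. Its total jump rates are bounded by $\Lambda$, and $N$ is its number of switches in $[0,T]$. Thus $N$ has all exponential moments, and a given interval of length $\delta$ contains a switch with probability at most $\Lambda\delta$. We also use the following notations.
\begin{itemize}
\item $V:=\R^n$, with Euclidean norm $|\cdot|$ and identity matrix $I$.
\item Vector fields are maps $V\to V$, with bracket $[Y,Z]:=DZ\,Y-DY\,Z$. The flow $e^{tY}$ is defined on the open set of points whose trajectory exists up to time $t$.
\item For a local diffeomorphism $\sigma$, we put $\sigma^*Y:=(D\sigma)^{-1}\,Y\circ\sigma$.
\item A \textit{step control} is a non-random, left-continuous, $\R^d$-valued step function on a bounded interval. The length of the interval is its \textit{duration}.
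\end{itemize}

\subsection{Controlled Systems. Reachability Notions}
Fix $m\geq2$. For $\gamma,\theta\in E$, let $P_\gamma:V\to V$ be a homogeneous polynomial map of degree $m$, let $R_\gamma$ be a polynomial map of degree less than $m$, and let $B_\gamma\in\R^{n\times d}$ and $C(\gamma,\theta)\in\R^{n\times n}$. We write $f_\gamma:=P_\gamma+R_\gamma$ and consider
\begin{equation}\label{eq0}
dX^{x,u}_t=\big(f_{\Gamma_t}(X^{x,u}_t)+B_{\Gamma_t}u_t\big)dt+\int_EC(\Gamma_{t-},\theta)X^{x,u}_{t-}\,q(dt,d\theta),\qquad X_0^{x,u}=x\in V.
\end{equation}
At a switch from $\gamma$ to $\theta$, the state is multiplied by $I+C(\gamma,\theta)$. Using the compensated measure, as in \cite{G18}, would only change the linear part of $R_\gamma$. A control is \textit{admissible} if it is predictable and $\mathbb E\int_0^T|u_t|^2dt<\infty$. The equation is solved path by path, up to a possible explosion time.

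\begin{definition}
Let $\xi$ be an $\mathcal F_T$-measurable random vector and let $x\in V$.
\begin{itemize}
\item[i.] $\xi$ is \textbf{approximately reachable in probability} from $x$ if, for every $\varepsilon>0$, some admissible $u$ satisfies
\[\Pb\big(X^{x,u}\text{ exists on }[0,T]\text{ and }|X^{x,u}_T-\xi|\leq\varepsilon\big)\geq1-\varepsilon.\]
\item[ii.] $\xi$ is \textbf{approximately reachable in $\Lp^p$} from $x$ if, for every $\varepsilon>0$, there is an admissible $u$ such that $X^{x,u}$ exists on $[0,T]$ almost surely and $\|X_T^{x,u}-\xi\|_p\leq\varepsilon$.
\item[iii.] In either case, we add \textbf{with deterministic controls} if $u$ can always be taken to be a step control.
\end{itemize}
\end{definition}

\section{Basic Results}\label{SecBasic}
\subsection{The Leading Part}
Let $P$ be homogeneous of degree $m$. The pair $(P,B)$ is called \textit{controllable} if the system
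\begin{equation}\label{hom}
\dot z=P(z)+Bv
\end{equation}
can be driven from any point to any point by a step control, of unrestricted duration. This holds, for instance, when $B$ is onto. Let $V_0$ be the smallest linear subspace that contains the range of $B$ and satisfies $P(V_0)\subset V_0$. The following facts are standard in geometric control.

\begin{proposition}\label{PropHom}
\begin{itemize}
\item[1.] If the set attainable by (\ref{hom}) from each point is dense, then $V_0=V$ and $(P,B)$ is controllable.
\item[2.] If $\operatorname{div}P=0$ and $\langle P(z),z\rangle=0$ for all $z$, then $(P,B)$ is controllable if and only if $V_0=V$.
\item[3.] If $(P,B)$ is controllable, it has a \textbf{regular loop}. By this we mean a step control $v$ on some $[0,s_*]$ and a trajectory $z$ with $z(0)=z(s_*)=0$ such that the map $w\mapsto\int_0^{s_*}\Phi(s_*,s)Bw(s)ds$, defined on step controls, is onto $V$. Here $\Phi$ is the resolvent of $DP(z(\cdot))$.
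\end{itemize}
\end{proposition}

\subsection{Predictable Controls}
\begin{thm}\label{ThAdapted}
Let $m\geq2$.
\begin{itemize}
\item[1.] Suppose that every pair $(P_\gamma,B_\gamma)$ is controllable, and let $R_\gamma$ and $C$ be arbitrary. For $1\leq p<\infty$, every $\xi\in\Lp^p(\mathcal F_T;V)$ is approximately reachable in $\Lp^p$ from every $x$. The controls can be chosen so that $\sup_t|u_t|$ and $\sup_t|X_t^{x,u}|$ have moments of all orders.
\item[2.] If $(P_{\gamma_0},B_{\gamma_0})$ is not controllable and $R_{\gamma_0}=0$, then, from some $x$, some constant target is not approximately reachable in probability.
\end{itemize}
\end{thm}

\begin{remark}
The first assertion is false for $m=1$. The system in \cite[Section 3.2.2]{G18} satisfies Kalman's condition between its jumps, yet it is not approximately null-controllable in $\Lp^2$. For $m\geq2$, a state of size $r$ can be halved in a time of order $r^{1-m}$. The effect of an ill-timed jump can therefore be repaired in a short time, however large it is.
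\end{remark}

\section{Approximately Reachable Data for Deterministic Controls}\label{SecReach}
\subsection{The Main Result}
From now on, except in the proof of Theorem \ref{ThAdapted}, $P_\gamma=P$ and $B_\gamma=B$ do not depend on the mode. Let $\Pi_t$ be the product of the matrices $I+C$ over the switches up to time $t$, the latest on the left. We define the \textit{visible} $\sigma$-field by
\[\mathcal V:=\sigma\big(R_{\Gamma_t},\Pi_t:\ 0\leq t\leq T\big),\quad\text{completed by the null sets}.\]
If the maps $R_\gamma$ are pairwise distinct, then $\mathcal V=\mathcal F_T$.

When $m=2$, there is a unique commutative bilinear product on $V$ such that $x^2=P(x)$. Its multiplication operators are $L_x=\frac12DP(x)$. It makes $V$ a \textit{Jordan algebra} if $L_x$ and $L_{x^2}$ commute for every $x$.

\begin{assumption}\label{Ass}
\begin{itemize}
\item[(H1)] The pair $(P,B)$ is controllable.
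\item[(H2)] $P$ is \textbf{irreducible}: the only subspaces invariant under all the matrices $DP(z)$, $z\in V$, are $\{0\}$ and $V$.
\item[(H3)] $n\geq2$ and, if $m=2$, the product defined by $P$ is not that of a Jordan algebra.
\end{itemize}
\end{assumption}

\begin{thm}\label{ThMain}
Let $m\geq2$ be even.
\begin{itemize}
\item[1.] Suppose that (H1)--(H3) hold and that the matrices $I+C(\gamma,\theta)$ are invertible. Let $R_\gamma$ and $x$ be arbitrary. A target is approximately reachable in probability from $x$ with deterministic controls if and only if it is $\mathcal V$-measurable.
\item[2.] Suppose that (H1)--(H3) hold, that $m=2$, $C=0$ and $R_\gamma(x)=Ax+b_\gamma$. For $1\leq p<\infty$, every $\xi\in\Lp^p(\mathcal V;V)$ is approximately reachable in $\Lp^p$ from every $x$ with deterministic controls. Each of the approximating processes can be chosen bounded.
\item[3.] Suppose that one of (H1)--(H3) fails. Take $E=\{0,1\}$ with unit rates, $\gamma_0=0$ and $C=0$. Then there is $b\neq0$ such that the system with $R_\gamma=\gamma b$, for which $\mathcal V=\mathcal F_T$, has the following property. From some $x$, some target with finitely many values is not approximately reachable in probability with deterministic controls.
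\end{itemize}
\end{thm}
The proof is given in Section \ref{SecProofs}. It relies on the structural results of Section \ref{SecStruct}.

\begin{remark}
For $n\geq2$, conditions (H2) and (H3) hold on a dense open set of maps $P$. Indeed, (H2) holds when the matrices $DP(z)$ generate the full matrix algebra. This condition and (H3) are Zariski open. Both are satisfied by $P(x)=(x_2^m,\ldots,x_n^m,x_1^m)$, whose derivatives at the coordinate vectors $e_j$ are multiples of the matrix units $e_{j-1}e_j^\top$ (indices modulo $n$).
\end{remark}

\subsection{Examples}
\begin{example}[A bimolecular network]
A protein $S_1$ is produced at a rate which takes different values in the different states of a promoter. It dimerizes ($2S_1\to S_2$), and a monomer and a dimer bind into an inactive complex ($S_1+S_2\to\emptyset$). Any reactions of order one, with mode-independent rates, may be added. With unit binding constants and a control on both species,
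\[P(x)=\begin{pmatrix}-2x_1^2-x_1x_2\\x_1^2-x_1x_2\end{pmatrix},\quad B=I,\quad DP(e_1)=\begin{pmatrix}-4&-1\\2&-1\end{pmatrix},\quad DP(e_2)=\begin{pmatrix}-1&0\\-1&0\end{pmatrix}.\]
The eigenlines of $DP(e_2)$ are spanned by $e_2$ and $e_1+e_2$, and $DP(e_1)$ preserves neither. This gives (H2) and shows that the two matrices do not commute. Since $P(e_1)=-2e_1+e_2$, (H3) follows. Hence every square-integrable functional of the promoter history is a mean-square limit of terminal states produced by deterministic controls. As in \cite{G18}, no sign constraint is imposed on $u$ or $X$.
\end{example}

\begin{example}[One scalar control]
Consider the rigid body $P(x)=(x_2x_3,-2x_1x_3,x_1x_2)$ with $B=a:=(1,1,0)^\top$. The vectors $a$, $P(a)=e_3$ and $P(a+e_3)=(1,-2,1)^\top$ span $\R^3$, so Proposition \ref{PropHom} gives (H1). The matrices $I$, $DP(e_1)^2$ and $DP(e_2)^2$ span the diagonal matrices, so an invariant subspace is spanned by coordinate vectors. For $i\neq j$, $DP(e_i)e_j$ is a nonzero multiple of the third coordinate vector, which gives (H2). Finally, $DP(a)DP(e_3)e_3=0$ whereas $DP(e_3)DP(a)e_3=(-2,-2,0)^\top$, which gives (H3).
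\end{example}

\begin{example}[Riccati equations]
On the space of symmetric matrices, take $P(X)=X^2$ and let $B$ be the identity. Conditions (H1) and (H2) hold, the latter because this Jordan algebra is simple. Condition (H3) fails, so assertion 3 applies even though every coordinate is controlled.
\end{example}

\begin{example}[Odd degree]
Take $n\geq2$, $P(x)=-|x|^2x$, $B=I$, $C=0$ and $R_\gamma=\gamma b$ with $\gamma\in\{0,1\}$ and $b\neq0$. Conditions (H1)--(H3) hold. However, $\langle P(x)-P(x'),x-x'\rangle\leq0$. Under a deterministic control, the terminal states of any two histories are thus at distance at most $T|b|$. The parity of $m$ cannot be dropped from Theorem \ref{ThMain}.
\end{example}

\section{Structural Results. Fast Maps and Kicks}\label{SecStruct}
\subsection{Fast Maps}
Fix a finite set $\mathcal R$ of polynomial maps of degree less than $m$, and a number $\beta\geq0$. We apply one step control to all the equations
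\begin{equation}\label{fam}
\dot x=P(x)+R(x)+b(t)+Bu(t),\qquad R\in\mathcal R,\quad b\text{ measurable},\quad|b|\leq\beta.
\end{equation}
A \textit{family of maps} $\psi=(\psi_R)$ is a continuous map $(x,R)\mapsto\psi_R(x)\in V$ defined on an open subset of $V\times\mathcal R$. Compositions, flows and brackets of families are taken for each $R$ separately. Let $\mathcal K$ be a compact subset of the domain. A step control \textit{realizes $\psi$ on $\mathcal K$ within $\varepsilon$} if, for all $(x,R)\in\mathcal K$ and all $b$, the solutions of (\ref{fam}) started at $x$ stay in a common bounded set and end within $\varepsilon$ of $\psi_R(x)$.

\begin{definition}
\begin{itemize}
\item[i.] A family of maps $\psi$ is \textbf{fast} if, for all $\mathcal K$ and $\varepsilon>0$, it is realized on $\mathcal K$ within $\varepsilon$ by a control of duration at most $\varepsilon$.
\item[ii.] A family $Y=(Y_R)$ of polynomial vector fields is \textbf{fast} if, for all $\mathcal K$ and $\varepsilon>0$ and all sufficiently small $h>0$, the family $x+hY_R(x)$ is realized on $\mathcal K$ within $\varepsilon h$ by a control of duration at most $\varepsilon h$.
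\item[iii.] We denote by $\mathfrak f$ the set of families $Y$ such that $Y$ and $-Y$ are both fast.
\end{itemize}
\end{definition}

The first fast maps come from a scaling around a loop and from time reversal. Both devices belong to the return method (cf. \cite[Chapter 6]{Coron}).

\begin{proposition}\label{PropLoop}
Let $m\geq2$ and let $(P,B)$ be controllable.
\begin{itemize}
\item[1.] There are an invertible matrix $M$ and vectors $d_R$ such that the family $x\mapsto Mx+d_R+a$ is fast for every $a\in V$.
\item[2.] If $m$ is even, every translation $x\mapsto x+a$ is fast.
\end{itemize}
\end{proposition}

The next rules are a version of the saturation technique of \cite{JK} and \cite{AS05}, applied to whole maps and uniformly in $R$ and $b$.

\begin{proposition}\label{PropRules}
\begin{itemize}
\item[1.] Compositions of fast maps are fast. If the field $Y$ is fast, so are the maps $e^{tY}$, $t\geq0$.
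\item[2.] $\mathfrak f$ is a real Lie algebra.
\item[3.] Suppose that translations are fast. Let $\sigma_\lambda$ be families of invertible affine maps, with $\sigma_\lambda$ and $\sigma_\lambda^{-1}$ fast. Let $a_\lambda\in V$ and $\eta_\lambda\downarrow0$. Suppose that, as $\lambda\to\infty$,
\[\eta_\lambda\,\sigma_{\lambda,R}^*(P+R+b)+a_\lambda\longrightarrow Y_R\]
locally uniformly, for each $R$ and uniformly in the constant vector $b$ with $|b|\leq\beta$. Then $Y$ is fast.
\end{itemize}
\end{proposition}

\subsection{Kicks}
Given vectors $c_R$, we call \textit{kick} a finite composition of maps $e^Z$, where each $Z$ is a polynomial field such that the family $Z(x-c_R)$ lies in $\mathfrak f$. A kick $\psi$ is a diffeomorphism between open subsets of $V$, and its inverse is a kick. The family $\psi(x-c_R)+c_R$ is fast. In the variable $y=x-c_R$, a kick thus acts in the same way for all $R$.

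\begin{thm}\label{ThKicks}
Let $m$ be even and let (H1)--(H3) hold. The vectors $c_R$ can be chosen so that the following assertions hold.
\begin{itemize}
\item[1.] Any finite list of distinct points of $V$ is mapped by some kick onto any other such list of the same length.
\item[2.] There is a finite group $G\subset GL(V)$ with $\sum_{H\in G}H=0$ and the following property. For every finite $F\subset V$ and every $H\in G$, some kick $\sigma_H$ satisfies $\sigma_H(y)=y$ and $D\sigma_H(y)=H$ for all $y\in F$.
\item[3.] Let $m=2$. The kicks in assertion 1 can be chosen everywhere defined. Translations and the elements of $G$ are kicks, and $\sum_{H\in G}H^*P=0$. For every finite $F\subset V$, there is a linear map $Q$, injective on $F$, such that $I+tQ$ is a kick for all $t\in\R$.
\end{itemize}
\end{thm}

The kicks will mostly be polynomial shears, whose use for interpolation is familiar from the theory initiated in \cite{AL}. To find them, we rely on the following classical theorem. It is due to Cartan \cite{Cartan}; proofs covering the real case are in \cite{KN} and \cite{SS}, and the list is tabulated in the appendix of \cite{Bryant}.

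\begin{thm}[Cartan]\label{ThCartan}
Let $\mathfrak h\subset\mathfrak{gl}(V)$ be a real Lie algebra acting irreducibly. Suppose that its second prolongation is nonzero, i.e. that some nonzero homogeneous cubic field $Y$ satisfies $DY(x)\in\mathfrak h$ for all $x$. Then $V$ can be identified with $\K^k$, where $\K=\R$ or $\Cx$, in such a way that $\mathfrak s\subset\mathfrak h\subset\mathfrak s+\K I$. Here either $\mathfrak s=\mathfrak{sl}_k(\K)$, or $k\geq4$ and $\mathfrak s$ is the Lie algebra of a $\K$-bilinear symplectic form $\omega$.
\end{thm}

\subsection{Kicked Processes}
We return to (\ref{eq0}), with $m$ even and under (H1)--(H3). In the \textit{general setting}, we take $\mathcal R=\{R_\gamma:\gamma\in E\}$, $\beta=0$ and $c_\gamma:=c_{R_\gamma}$. In the \textit{additive setting}, which is that of assertion 2 of Theorem \ref{ThMain}, we take $\mathcal R=\{A\}$, $\beta=\max_\gamma|b_\gamma|$ and $c_\gamma:=c_A$. In both settings, the uncontrolled process $X-c_\Gamma$ has the drifts and the jump maps
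\[g_\gamma(y):=f_\gamma(y+c_\gamma),\qquad\rho_{\gamma\theta}(y):=(I+C(\gamma,\theta))(y+c_\gamma)-c_\theta.\]
A \textit{schedule} is a finite list of kicks, attached to non-random times in $[0,T]$. Kicks attached to the same time are composed. The \textit{kicked process} $\mathbf Y$ starts from $x-c_{\gamma_0}$, follows the uncontrolled dynamics and undergoes each kick at its time. We say that it is \textit{defined} on the event where it does not explode and meets every kick inside its domain. The value $\mathbf Y_T$ includes the kicks at time $T$.

\begin{proposition}\label{PropReal}
For every schedule, there are step controls $u^\nu$ such that, almost surely on the event where $\mathbf Y$ is defined, $X^{x,u^\nu}$ exists on $[0,T]$ for large $\nu$ and $X_T^{x,u^\nu}\to\mathbf Y_T+c_{\Gamma_T}$. In the additive setting, suppose also that the kicks are everywhere defined and that $\mathbf Y$ is bounded, uniformly in time and in the path. Then the convergence is uniform in the path, and each $X^{x,u^\nu}$ with $\nu$ large is bounded.
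\end{proposition}

Let $(\sigma_H)_{H\in G}$ be kicks and let $l\geq1$. The \textit{cycle of order $l$} on $[s,t]$ is the following schedule. Divide $[s,t]$ into $l|G|$ equal intervals and label them periodically by the elements of $G$. On an interval labelled $H$, apply $\sigma_H$ at the left end and $\sigma_H^{-1}$ at the right end. This is a nonlinear and local form of dynamical decoupling (cf. \cite{VKL}). It suspends the drift on a finite set, but it retains the jumps.

\begin{proposition}\label{PropCycle}
Let $F$ and $\sigma_H$ be as in assertion 2 of Theorem \ref{ThKicks}. The following holds for almost every path of the mode. Let $\rho_1,\ldots,\rho_j$ be its successive jump maps in $(s,t]$, and suppose that $y,\ \rho_1y,\ \ldots,\ \rho_j\cdots\rho_1y$ all lie in $F$. If the state entering the cycle of order $l$ tends to $y$ as $l\to\infty$, then the state leaving it is defined for large $l$ and tends to $\rho_j\cdots\rho_1y$.
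\end{proposition}

\section{Conclusion and Perspectives}\label{SecConcl}
Under the assumptions of Theorem \ref{ThMain}, the only obstruction to approaching a target with deterministic controls is that it may depend on switches which leave no trace in the equation. This bears on the model validation proposed in \cite{G18}. For such systems, approximate reachability of a $\mathcal V$-measurable datum cannot distinguish between models, unless further constraints are imposed.

Several questions remain open. Our controls are large, we give no estimate of their cost, and the trajectories need not stay in the positive orthant. Deterministic controls are not classified here in odd degree. Finally, when one of (H1)--(H3) fails, assertion 3 of Theorem \ref{ThMain} exhibits lower-order terms for which reachability is lost, but it does not describe all such terms.

\section{Proofs of Results}\label{SecProofs}
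We start with the deterministic statements. We then treat the kicked processes and the main theorem, and we end with predictable controls.

\begin{proof}[Proof of Proposition \ref{PropHom}]
1. Trajectories issued from $0$ stay in $V_0$, so density forces $V_0=V$. Consider the constant fields in the Lie algebra generated by the fields $P+Bv$. They form a subspace containing the range of $B$. This subspace is stable under $P$, because $(\operatorname{ad}a)^mP=m!\,P(a)$ for constant $a$. The system is therefore bracket generating whenever $V_0=V$. For a bracket generating system, a dense attainable set is the whole space (cf. \cite[Chapter 8]{ASa}).

2. Necessity follows from assertion 1. The flow of $P$ preserves volume and the balls centred at $0$, so it is Poisson stable. A bracket generating control-affine system with Poisson stable drift and unconstrained controls is controllable (cf. \cite[Chapter 8]{ASa}).

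3. For positive integers $j$ and $s_*$, consider the step controls on $[0,s_*]$ with breakpoints $s_1<\dots<s_{j-1}$ and values $v_1,\ldots,v_j$. The endpoint of the trajectory issued from $0$ is a smooth function of these parameters on an open set. Since one may wait at $0$, the images of these countably many maps cover $V$. By Sard's theorem, one of them has a regular point. Its partial derivatives there are $\Phi(s_*,s_i)B(v_i-v_{i+1})$ and integrals of $\Phi(s_*,s)B$. Hence the ranges of the matrices $\Phi(s_*,s)B$ span $V$, which is the required surjectivity. Now prolong the trajectory until it returns to $0$. The resolvent is invertible, so surjectivity persists.
\end{proof}

\begin{proof}[Proof of Proposition \ref{PropRules}]
1. For a composition, realize the second map on a compact neighbourhood of the image of $\mathcal K$ under the first, and use uniform continuity. For $e^{tY}$, take a compact neighbourhood of the trajectories issued from $\mathcal K$, and repeat $j$ times the control associated with $h=t/j$. This is Euler's scheme with an additional error of at most $\varepsilon h$ at each step. By the discrete Gronwall inequality, the final error is $O(\varepsilon+h)$. The total duration is at most $\varepsilon t$.

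2. Positive multiples are obtained by rescaling $h$, and sums by concatenating two controls. Let $Y,Z\in\mathfrak f$. By assertion 1, the map
\[e^{-\sqrt hZ}\circ e^{-\sqrt hY}\circ e^{\sqrt hZ}\circ e^{\sqrt hY}\]
can be realized with arbitrarily small error and duration. On compact sets it equals $x+h[Y,Z](x)+O(h^{3/2})$. So $[Y,Z]$ is fast, and so is $[Z,Y]$.

3. Given $\mathcal K$ and $\varepsilon$, fix $\lambda$ such that $\eta_\lambda$ and the distance to $Y$ on $\mathcal K$ are both less than $\varepsilon/2$. Apply $\sigma_\lambda$, use $u=0$ during a time $\eta_\lambda h$, apply $\sigma_\lambda^{-1}$ and translate by $ha_\lambda$. The result is
\[x+h\big(\eta_\lambda\sigma^*_{\lambda,R}(P+R+\bar b)(x)+a_\lambda\big)+O(h^2),\]
uniformly in $b(\cdot)$, where $\bar b$ is the mean of $b$ over the waiting time. For small $h$, it remains to realize the three fast maps with sufficiently small errors and durations.
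\end{proof}

\begin{proof}[Proof of Proposition \ref{PropLoop}]
1. Let $R^\circ$ be the homogeneous part of degree $m-1$ of $R$. For step controls $v,w$ and $\epsilon>0$, put
\begin{equation}\label{scaling}
u(t)=\epsilon^{-m}(v+\epsilon w)(t/\epsilon^{m-1}),\qquad Z(s)=\epsilon\,x(\epsilon^{m-1}s).
\end{equation}
Since $m\geq2$, equation (\ref{fam}) becomes
\begin{equation}\label{scaled}
Z'=P(Z)+Bv+\epsilon\big(R^\circ(Z)+Bw\big)+O(\epsilon^2),
\end{equation}
uniformly in $b$ and for bounded $Z$. Let $(z,v)$ be a regular loop. We have $Z(0)=\epsilon x(0)$, and expansion around $z$ gives
\[\epsilon^{-1}Z(s_*)=Mx(0)+d_R+\int_0^{s_*}\Phi(s_*,s)Bw(s)ds+O(\epsilon),\]
where
\[M:=\Phi(s_*,0),\qquad d_R:=\int_0^{s_*}\Phi(s_*,s)R^\circ(z(s))ds.\]
The error is uniform for bounded $x(0)$. The duration $\epsilon^{m-1}s_*$ tends to $0$, and the term containing $w$ can be any $a\in V$.

2. Since $P$ is even, $\tilde z(s):=-z(s_*-s)$ is a loop for the control $v(s_*-s)$. Since $DP$ is odd, its resolvent is $\tilde\Phi(s,r)=\Phi(s_*-s,s_*-r)$. Since $R^\circ$ is odd, the expansion above, with $w=0$, holds for this loop with
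\[\tilde M=M^{-1},\qquad\tilde d_R=-\int_0^{s_*}\Phi(0,r)R^\circ(z(r))dr=-M^{-1}d_R.\]
So $x\mapsto M^{-1}(x-d_R)$ is fast. Following it by the map of assertion 1 gives $x\mapsto x+a$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{ThKicks}]
By Proposition \ref{PropLoop}, $\mathfrak f$ contains the constant fields that do not depend on $R$. Let $\mathfrak h$ be the Lie algebra generated by the matrices $DP(a)$, $a\in V$. It acts irreducibly by (H2). Note that $P\neq0$, by (H2) and $n\geq2$.

\underline{Step 1.} (Affine fields) Apply assertion 3 of Proposition \ref{PropRules} to the limit
\[\lambda^{1-m}(P+R+b)(x+\lambda a)-\lambda P(a)\longrightarrow DP(a)x+R^\circ(a).\]
The right-hand side is odd in $a$, so it lies in $\mathfrak f$. Taking sums and brackets, we see that for every $H\in\mathfrak h$, the algebra $\mathfrak f$ contains a family of the form $Hx+a_R$.

\underline{Step 2.} (Cartan's theorem applies) The polynomial fields whose derivative takes its values in $\mathfrak h$ form a Lie algebra. Indeed, $D[Y,Z]$ is the sum of the commutator of $DZ$ and $DY$ and of directional derivatives of $DZ$ and $-DY$. This algebra contains $P$ and the constants. If $m\geq4$, some partial derivative of $P$ of order $m-3$ is a nonzero cubic element of it.

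If $m=2$, it contains the linear fields $L_a$ and hence the cubic fields
\[[P,[L_a,P]](x)=2\big(L_{x^2}L_x+2L_xL_{x^2}-L_{x^3}-2L_x^3\big)a,\qquad x^3:=x\,x^2.\]
Suppose that they all vanish, so that $L_{x^3}+2L_x^3=L_{x^2}L_x+2L_xL_{x^2}$. Applying this identity to $x$ gives $x^2x^2=x\,x^3$. Differentiating the latter gives $4L_{x^2}L_x=L_{x^3}+2L_x^3+L_xL_{x^2}$. The two operator identities yield $3L_{x^2}L_x=3L_xL_{x^2}$, contrary to (H3).

Theorem \ref{ThCartan} therefore provides $\K$, $k$ and $\mathfrak s$. Since $DP(x)$ is $\K$-linear for every $x$, $P$ is a homogeneous polynomial over $\K$. In Steps 3 to 5 we assume $k\geq2$. We let $S$ be the special linear or the symplectic group with Lie algebra $\mathfrak s$.

\underline{Step 3.} (Choice of $c_R$) The families $Hx+a_R$ in $\mathfrak f$ with $H\in\mathfrak s$ form a finite-dimensional Lie algebra. By Step 1, it is an extension of $\mathfrak s$ by an abelian ideal. By Levi's theorem, this ideal has a complementary subalgebra. For each $R$, that semisimple subalgebra acts on $V$ by affine fields. These fields have a common zero $c_R$, by complete reducibility of the associated linear action on $V\oplus\R$. Thus $H(x-c_R)$ lies in $\mathfrak f$ for every $H\in\mathfrak s$.

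From now on we use the variable $y=x-c_R$. Translations are kicks, and so are the elements of the connected group $S$. The drift in (\ref{fam}) becomes a field $g$, depending on $R$ and $b$, which is the sum of $P$ and of terms of degree less than $m$ with bounded coefficients.

\underline{Step 4.} (Shears) We choose a decomposition $y=y_1\ee_1+y_2\ee_2+y'$ over $\K$ such that $S$ contains the group $SL_2(\K)$ acting on $(y_1,y_2)$ and fixing $y'$. In the special linear case, any independent pair $\ee_1,\ee_2$ and any complement will do. In the symplectic case, we need $\omega(\ee_1,\ee_2)\neq0$ and we take the $\omega$-orthogonal complement. We claim that, for a suitable choice and some $j\geq2$,
\begin{equation}\label{seed}
\K\,y_1^j\,\ee_2\subset\mathfrak f.
\end{equation}

Suppose first that one can take $\ee_2=P(\ee_1)$. For $\kappa\in\K\setminus\{0\}$, let $\sigma_\lambda(y)=\kappa\lambda y_1\ee_1+(\kappa\lambda)^{-1}y_2\ee_2+y'$. Then $g(\sigma_\lambda y)=(\kappa\lambda y_1)^m\ee_2+O(\lambda^{m-1})$ and $\sigma_\lambda^{-1}=O(\lambda)$. Hence
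\[\lambda^{-m-1}\sigma_\lambda^*g\longrightarrow\kappa^{m+1}y_1^m\,\ee_2.\]
As $m+1$ is odd, $\kappa^{m+1}$ takes all nonzero values in $\K$. Proposition \ref{PropRules} gives (\ref{seed}).

This choice is always possible in the symplectic case. Indeed, the inclusion $\mathfrak h\subset\mathfrak s+\K I$ means that the Lie derivative of $\omega$ along $P$ is $\chi\omega$, with $\chi$ homogeneous of degree $m-1$. Then $d\chi\wedge\omega=0$. Since $k\geq4$, $\chi$ is constant, hence zero. So $P$ has a nonzero homogeneous Hamiltonian, which is a multiple of $\omega(y,P(y))$ by Euler's identity. Thus $\omega(\ee_1,P(\ee_1))\neq0$ for some $\ee_1$.

In the special linear case, the choice is impossible only if $P(y)\in\K y$ for all $y$. Then $P(y)=\alpha(y)y$, where $\alpha\neq0$ is a homogeneous polynomial of degree $m-1$. For $m=2$ this would give $L_{y^2}=\alpha(y)L_y$, contrary to (H3). So $m\geq4$. Choose $\ee_1$ with $\alpha(\ee_1)\neq0$ and, for $\kappa\in\K$, put
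\[\sigma_\lambda(y)=\lambda y_1\ee_1+(\lambda^{-1}y_2+\kappa\lambda^{1/2})\ee_2+y'.\]
Then $\sigma_\lambda^*P(y)=\alpha(\sigma_\lambda y)(y+\kappa\lambda^{3/2}\ee_2)$, while $\sigma_\lambda^*(g-P)=O(\lambda^m)$. Hence $\lambda^{-m-1/2}\sigma_\lambda^*g\to\kappa\alpha(\ee_1)y_1^{m-1}\ee_2$, and (\ref{seed}) holds again.

Brackets with the constant field $\ee_1$ lower the exponent in (\ref{seed}), so it holds for $j=0,1,2$. The algebra $\mathfrak f$ then contains $Z:=[y_2\ee_1,y_1^2\ee_2]=2y_1y_2\ee_2-y_1^2\ee_1$. Since $[y_1^j\ee_2,Z]=(j+2)y_1^{j+1}\ee_2$, the inclusion (\ref{seed}) holds for every $j\geq0$.

Let $\ell$ be a nonzero $\K$-linear form and let $v\neq0$. We call $(\ell,v)$ a \textit{shear pair} if the map $y\mapsto\ell(y)v$ lies in $\mathfrak s$. This means $\ell(v)=0$ in the special linear case, and $\ell\in\K\,\omega(v,\cdot)$ in the symplectic case. The pair $(y_1,\ee_2)$ is a shear pair, and $S$ acts transitively on shear pairs up to scalar factors. Conjugating by $S$ the flows of the fields just obtained, we see that all the \textit{shears}
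\[y\mapsto y+\varphi(\ell(y))\,v,\qquad(\ell,v)\text{ a shear pair},\quad\varphi\in\K[t],\]
are kicks. They are everywhere defined.

\underline{Step 5.} (Interpolation) Consider a list of distinct points. The forms $\ell$ that separate them are dense, and every nonzero form occurs in a shear pair. The vectors $v$ paired with separating forms therefore span $V$ over $\K$. Choose a basis among them. By Lagrange interpolation, shears move any one of the points by small amounts along these vectors in turn, while fixing the other points. So the orbits of the group generated by shears are open in the space of lists of distinct points. That space is connected because $n\geq2$. This proves assertion 1.

Given $F$, a shear pair and $\kappa\in\K$, choose $\varphi$ with $\varphi=0$ and $\varphi'=\kappa$ on $\ell(F)$. The corresponding shear fixes each point of $F$, and its derivative there is the transvection $y\mapsto y+\kappa\ell(y)v$. Transvections generate $S$, so a kick $\sigma_H$ exists for every $H\in S$.

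If $k$ is even, take $G=\{\pm I\}$. If $k$ is odd, then $S=SL_k(\K)$ with $k\geq3$, and we take for $G$ the signed permutation matrices of determinant $1$. In both cases $G$ fixes no nonzero vector, so $\sum_{H\in G}H=0$. This proves assertion 2.

Nor does $G$ preserve a nonzero homogeneous quadratic field over $\K$. This is clear for even $k$. For odd $k$, invariance under the diagonal elements of $G$ eliminates every monomial $y_iy_je_r$, unless $k=3$ and $i,j,r$ are distinct. The quarter turn about $e_r$ eliminates the remaining ones. So $\sum_HH^*P=0$ when $m=2$. Finally, take $Q(y)=\ell(y)v$ for a shear pair with $\ell$ injective on $F$. This proves assertion 3.

\underline{Step 6.} (The case $k=1$) By (H3), we have $V=\Cx$ and $P(x)=\alpha x^m$ with $\alpha\neq0$ and $m\geq4$. Then $\mathfrak h=\Cx$. By Step 1, we can choose $c_R$ such that the family $y=x-c_R$ lies in $\mathfrak f$. Some family $iy+a_R$ lies in $\mathfrak f$ too, and $[y,iy+a_R]=-a_R$. Hence $\Cx y\subset\mathfrak f$, and the maps $\sigma_\lambda(y)=\kappa\lambda y$, $\kappa\neq0$, are kicks. We have $\lambda^{1-m}\sigma_\lambda^*g\to\kappa^{m-1}\alpha y^m$, so $\Cx y^m\subset\mathfrak f$. Brackets with constants and the identity $[y^2,y^j]=(j-2)y^{j+1}$ then give $\Cx[y]\subset\mathfrak f$.

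The flows of small multiples of a Lagrange polynomial move one point of a list to any nearby position and fix the others. Assertion 1 follows by connectedness, as in Step 5. For assertion 2, take $G=\{\pm1\}$ and $\sigma_{-1}=e^Z$, where $Z\in\Cx[y]$ satisfies $Z=0$ and $Z'=i\pi$ on $F$.
\end{proof}

We now bring the mode process back in.

\begin{proof}[Proof of Proposition \ref{PropReal}]
For each kick of the schedule, exhaust the domain of the associated fast family by compact sets $\mathcal K_\nu$, each contained in the interior of the next. Realize this family on $\mathcal K_\nu$ within $1/\nu$, on a subinterval of $[0,T]$ of length at most $1/\nu$ adjacent to the time of the kick. These intervals are disjoint for large $\nu$. Put $u^\nu=0$ outside them.

Almost surely, the mode is constant near each kick time, and hence on each of these intervals for large $\nu$. Outside the intervals, $X^{x,u^\nu}-c_\Gamma$ and $\mathbf Y$ obey the same equation. The convergence follows by induction over the kicks, from the continuity of the kicks, of the flows and of the jump maps.

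In the additive setting, $b(t)=b_{\Gamma_t}$ is allowed in (\ref{fam}). The realization errors are then at most $1/\nu$ on every path, whether or not it switches in the intervals. When $\mathbf Y$ is uniformly bounded and the kicks are everywhere defined, the moduli of continuity used in the induction are uniform as well.
\end{proof}

\begin{proof}[Proof of Proposition \ref{PropCycle}]
Almost surely, no switch occurs at a kick time of any of the cycles. On an interval labelled $H$, put $W=\sigma_H^{-1}(\mathbf Y)$. This process is not affected by the kicks, and its values at $s$ and $t$ are the entering and the leaving states. In mode $\gamma$ and near a point $y\in F$, it satisfies
\[\dot W=\sigma_H^*g_\gamma(W)=H^{-1}g_\gamma(y)+O(|W-y|).\]
Since $\sum_HH^{-1}=0$, the integral of the first term over any time interval without switches is $O(1/l)$. By Gronwall's inequality, if $W$ starts within $o(1)$ of $y$, it remains within $o(1)$ of $y$ until the next switch. At that switch it is mapped by $\sigma_H^{-1}\circ\rho_1\circ\sigma_H$, for some $H$. Each of these finitely many maps is continuous at $y$ and sends $y$ to $\rho_1y$, because $y$ and $\rho_1y$ lie in $F$. Induction over the switches completes the proof.
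\end{proof}

\begin{proof}[Proof of Theorem \ref{ThMain}]
\textbf{1.} Under a step control, the solution and its explosion time are determined by the paths of $R_{\Gamma_t}$ and $\Pi_t$, since the jump matrices are $\Pi_t\Pi_{t-}^{-1}$. Limits in probability of terminal states are thus $\mathcal V$-measurable.

For the converse, we work in the general setting. By density, we may assume that $\xi$ is a function of $(R_{\Gamma_{t_j}},\Pi_{t_j})_{1\leq j\leq r}$, where $0=t_0<t_1<\dots<t_r=T$. Fix $\varepsilon>0$ and an integer $J$ with $\Pb(N>J)<\varepsilon$.

\underline{Step 1.} (Words) Let $\mathcal J$ be the finite set of compositions of at most $J$ jump maps $\rho_{\gamma\theta}$, including the identity. Its elements are invertible affine maps. Let $\mathcal D=\{g_\gamma:\gamma\in E\}$. A \textit{word} of length $j$ is an element of $(\mathcal J\times\mathcal D)^j$. A path with $N\leq J$ defines a word $\mathbf w_j$ for each $j\leq r$. Its $i$-th letter consists of the composition of the jump maps in $(t_{i-1},t_i]$ and of the drift $g_{\Gamma_{t_i}}$.

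The composition of all the jump maps up to time $t_i$ is
\[y\mapsto\Pi_{t_i}(y+c_{\gamma_0})-c_{\Gamma_{t_i}}.\]
It determines $\Pi_{t_i}$ and $c_{\Gamma_{t_i}}$. Together with $g_{\Gamma_{t_i}}$, it also determines $R_{\Gamma_{t_i}}$. Hence $\xi-c_{\Gamma_T}$ is a function of $\mathbf w_r$ on $\{N\leq J\}$.

\underline{Step 2.} (Encoding) We construct, for each $j$, an injective map $z_j$ from the words of length $j$ to $V$. Let $z_0$ send the empty word to $x-c_{\gamma_0}$. Given $z_{j-1}$, choose points $y_w$, indexed by the words of length $j-1$, such that
\begin{itemize}
\item the points $\rho(y_w)$ are distinct for distinct pairs $(w,\rho)$ with $\rho\in\mathcal J$;
\item at each of these points, distinct elements of $\mathcal D$ take distinct values.
\end{itemize}
This is possible because the maps $\rho$ are invertible, so that each of the finitely many conditions excludes a proper algebraic set of lists $(y_w)$. Let $F_j$ be the set of all the points $\rho(y_w)$. Theorem \ref{ThKicks} gives a kick $\psi_j$ with $\psi_j(z_{j-1}(w))=y_w$ for all $w$. Put
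\[z_j(w,(\rho,g)):=e^{\delta_jg}\big(\rho(y_w)\big)=\rho(y_w)+\delta_j\,g(\rho(y_w))+O(\delta_j^2).\]
For small $\delta_j>0$, this map is well defined and injective. We also require $\delta_j<t_j-t_{j-1}$ and $\Lambda\delta_j<\varepsilon/r$.

\underline{Step 3.} (The schedule) For each $j$, apply $\psi_j$ at time $t_{j-1}$. Then run, on $[t_{j-1},t_j-\delta_j]$, the cycle of order $l$ built on kicks $\sigma_H$ associated with $F_j$. Apply no kick in $(t_j-\delta_j,t_j)$.

Let $\Omega_0$ be the event that $N\leq J$ and that no switch occurs in the intervals $[t_j-\delta_j,t_j]$. Its probability is at least $1-2\varepsilon$. By Proposition \ref{PropCycle} and induction on $j$, almost surely on $\Omega_0$, the state just before time $t_j$ is defined for large $l$ and tends to $z_j(\mathbf w_j)$.

By Step 1, we can assign distinct points to the words of length $r$ in such a way that, on $\Omega_0$, the point assigned to $\mathbf w_r$ is within $\varepsilon$ of $\xi-c_{\Gamma_T}$. At time $T$, apply a kick sending each $z_r(w)$ to the point assigned to $w$. For large $l$, with probability at least $1-3\varepsilon$, the kicked process is defined and $|\mathbf Y_T+c_{\Gamma_T}-\xi|<2\varepsilon$. Fix such an $l$. Proposition \ref{PropReal} gives a step control $u$ such that $|X_T^{x,u}-\xi|<3\varepsilon$ with probability at least $1-4\varepsilon$.

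\medskip
\textbf{2.} We work in the additive setting and write $c=c_A$. We need bounds on every path, so we now record the history at a small scale and magnify it at the end. By density, we may assume that $\xi$ is a function of $(b_{\Gamma_{t_j}})_{1\leq j\leq r}$, with $t_j$ as before.

Write $g_\gamma=g+b_\gamma$, where $g(y)=P(y+c)+A(y+c)$. By Theorem \ref{ThKicks}, the average $|G|^{-1}\sum_HH^*g$ has no constant and no quadratic part. It is therefore a linear field $\bar Ay$. For positive numbers $\theta_j$, put
\[\zeta:=\sum_{j=1}^r\theta_j\,e^{(T-t_j)\bar A}\big(g(0)+b_{\Gamma_{t_j}}\big).\]
Choose $(\theta_j)$ outside a finite union of proper subspaces, so that $\zeta$ determines $(b_{\Gamma_{t_j}})_j$. Choose $Q$ as in assertion 3 of Theorem \ref{ThKicks}, injective on the finite set of values of $\zeta$. Given $\varepsilon>0$, there is then an everywhere defined kick $\psi$ such that $|\psi(Q\zeta)+c-\xi|\leq\varepsilon$.

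For small $\delta>0$, consider the following schedule. At time $0$, translate the state to $0$. On each interval $[t_{j-1},t_j-\delta\theta_j]$, run the cycle of order $l$ built on the linear kicks $\sigma_H=H$. Apply no kick in the \textit{windows} $(t_j-\delta\theta_j,t_j)$. At time $T$, apply $\psi\circ(I+\delta^{-1}Q)$.

During a cycle, let $H$ be the current label and $W=H^{-1}\mathbf Y$. We compare $W$ with the process $U$ which has the same initial value, where
\[\dot W=H^*g(W)+H^{-1}b_{\Gamma_t},\qquad\dot U=\bar AU+H^{-1}b_{\Gamma_t}.\]
For initial values in a bounded set, $U$ is bounded and Lipschitz, uniformly in $l$, in $\delta$ and in the path. By the definition of $\bar A$, the integral of $H^*g(U)-\bar AU$ over any time interval is then $O(1/l)$. Gronwall's inequality gives $W-U=O(1/l)$ for large $l$, with the same uniformity. For small $\delta$, a window moves a state from a given bounded set by at most $1$. By induction on $j$, for each small $\delta$ the kicked process is bounded, uniformly in the path and in all large $l$.

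On a fixed path, $b_{\Gamma_t}$ is a step function, so the integrals of $H^{-1}b_{\Gamma_t}$ tend to $0$ as $l\to\infty$. The state just before $T$ therefore converges, boundedly, to the final value $y^\delta$ of the process which starts at $0$, follows $g+b_{\Gamma_t}$ in the windows and follows $\bar Ay$ elsewhere. Uniformly in the path,
\[y^\delta=\sum_{j=1}^re^{(T-t_j)\bar A}\int_{t_j-\delta\theta_j}^{t_j}\big(g(0)+b_{\Gamma_t}\big)dt+O(\delta^2).\]
Thus $y^\delta/\delta$ is bounded and tends to $\zeta$ almost surely as $\delta\to0$. The map $\psi$ does not depend on $\delta$, so $\psi(y^\delta+\delta^{-1}Qy^\delta)\to\psi(Q\zeta)$ boundedly. Choosing first $\delta$ and then $l$, we obtain $\|\mathbf Y_T+c-\xi\|_p\leq2\varepsilon$. The second part of Proposition \ref{PropReal} completes the proof of assertion 2.

\medskip
\textbf{3.} We take the conditions in turn.

\underline{Failure of (H1).} Take any $b\neq0$. On the event $\{N=0\}$, which has positive probability, the state solves (\ref{hom}). If all constant targets could be approached from all $x$, the attainable sets of (\ref{hom}) would be dense. Proposition \ref{PropHom} would then give (H1).

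\underline{Failure of (H2).} Let $V_1$ be a proper nonzero invariant subspace and take $b\in V_1\setminus\{0\}$. For $w\in V_1$ we have $P(x+w)-P(x)\in V_1$, so $P$ induces a field on $V/V_1$. Under a step control, the class of $X$ in $V/V_1$ solves a non-random equation. Hence the target $a\ind_{\{\Gamma_T=1\}}$, with $a\notin V_1$, cannot be approached.

\underline{The case $n=1$.} Take $b=1$. By comparison of scalar equations, the terminal state of any path is at least that of the path without switches, whenever both exist. Hence $-\ind_{\{N\geq1\}}$ cannot be approached.

\underline{The Jordan case.} We may assume (H2) and $n\geq2$. The Jordan algebra is then simple, so it has a unit. By the Tits--Kantor--Koecher construction (cf. \cite{Koecher}, \cite{Walcher}), the constant fields, the linear fields $L_a$ and $[L_a,L_{a'}]$, and the fields $x\mapsto2x(ax)-ax^2$ span a finite-dimensional Lie algebra $\mathfrak g$. Taking $a$ to be the unit shows that $\mathfrak g$ contains $P$ and the field $x\mapsto x$. Take any $b\neq0$.

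We first recall why the flows are rational. Let $t\mapsto Z_t\in\mathfrak g$ be piecewise constant, and let $\Psi$ be its flow from time $T/2$ to time $T$. If $Y_t$ solves the linear equation $\dot Y_t=-[Z_t,Y_t]$ in $\mathfrak g$, then $Y_t(x_t)$ solves the variational equation along every trajectory $x_t$. So $Y_T(\Psi(x))=D\Psi(x)Y_{T/2}(x)$. Take for $Y_T$ the field $x\mapsto x$ and the constant fields $e_1,\ldots,e_n$, and call $Y^0,Y^1,\ldots,Y^n$ the corresponding values of $Y_{T/2}$. On the whole domain of $\Psi$, we obtain
\begin{equation}\label{rational}
\Psi(x)=\big(Y^1(x)\,|\cdots|\,Y^n(x)\big)^{-1}Y^0(x).
\end{equation}

Choose an integer $r$ with $nr>n+(n+1)\dim\mathfrak g$. Consider the arrays $(\Psi_j(x_i))_{1\leq i,j\leq r}\in V^{r\times r}$ formed from $r$ points and $r$ such flows. By (\ref{rational}), they lie in the image of a rational map of fewer than $nr^2$ real variables, and hence in a proper algebraic set. So there are an array $(a_{ij})$ and $\varepsilon_0>0$ such that
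\begin{equation}\label{gap}
\max_{i,j}|\Psi_j(x_i)-a_{ij}|>\varepsilon_0\quad\text{for all such points and flows.}
\end{equation}

Let $\mathcal A_i$ be the event of exactly $2i$ switches in $[0,T/2]$, and $\mathcal B_j$ the event of exactly $j$ switches in $(T/2,T]$. Put $\xi=a_{ij}$ on $\mathcal A_i\cap\mathcal B_j$ and $\xi=0$ elsewhere. Suppose that some step control gives $|X_T^{x,u}-\xi|\leq\varepsilon_0$ outside an event of probability less than $r^{-2}\min_{i,j}\Pb(\mathcal A_i\cap\mathcal B_j)$.

The switches form a Poisson process, so its two halves are independent. Draw independently a first half conditioned on $\mathcal A_i$ for each $i$, and a second half conditioned on $\mathcal B_j$ for each $j$. Each of the $r^2$ concatenations fails the above estimate with probability less than $r^{-2}$. So there is a draw for which none fails. The first halves end in mode $0$, at some points $x_i$. The second halves, started in mode $0$, define flows $\Psi_j$ of fields in $\mathfrak g$. Then $|\Psi_j(x_i)-a_{ij}|\leq\varepsilon_0$ for all $i,j$, which contradicts (\ref{gap}).
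\end{proof}

It remains to treat predictable controls.

\begin{proof}[Proof of Theorem \ref{ThAdapted}]
\textbf{1.} \underline{Step 1.} (Descents) In each mode, every unit vector is driven to $0$ in (\ref{hom}) by some step control $v$. Use (\ref{scaling}) and (\ref{scaled}) with $w=0$ and $\epsilon=1/|y|$, where $y$ is the initial state. If $|y|$ is large and $y/|y|$ is close to that unit vector, the rescaled trajectory ends in the ball of radius $1/2$.

By compactness of the sphere, there are $r_0,\mu\geq1$ with the following property. To each mode and each $y$ with $|y|\geq r_0$, one can assign, measurably, a step control called the \textit{descent} from $y$, such that
\begin{itemize}
\item it is bounded by $\mu|y|^m$, and its duration lies between $\mu^{-1}|y|^{1-m}$ and $\mu|y|^{1-m}$;
\item its trajectory in that mode ends in the ball of radius $|y|/2$;
\item this trajectory and its images under all the matrices $I+C$ stay in the ball of radius $\mu|y|$.
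\end{itemize}
We also take $\mu$ larger than the operator norms of the matrices $I+C$.

\underline{Step 2.} (The guard) For $r\geq r_0$, the \textit{guard} is the following strategy. When no descent is running, use $u=0$ as long as $|X|<r$, and start a descent from the current state and mode as soon as $|X|\geq r$. A switch cancels any running descent.

Between two switches, the starting norm of each descent after the first either equals $r$ or is at most half that of the previous one. So there are finitely many descents on each path, and the strategy defines a predictable control. If the guard is started at time $s$, induction over the switches gives
\begin{equation}\label{guard1}
\sup_{s\leq t\leq T}|X_t|\leq\mu^{N+1}\max\{r,|X_s|\}.
\end{equation}

We also need a bound that does not depend on $X_s$. Let $s\leq T-\delta/2$ and put
\[\varrho:=\max\Big\{r,\ \big(4\mu(N+1)/\delta\big)^{1/(m-1)}\Big\}.\]
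The switches cut $[s,T]$ into at most $N+1$ intervals, one of which has length at least $\delta/(2(N+1))\geq2\mu\varrho^{1-m}$. In that interval, the descents with starting norm greater than $\varrho$ come first and follow one another without pause. By a geometric sum, their total duration is less than $2\mu\varrho^{1-m}$. Hence $|X|\leq\mu\varrho$ at the right end of the interval. Applying the argument for (\ref{guard1}) to the remaining switches, we get
\begin{equation}\label{guard2}
|X_T|\leq D_\delta:=\mu^{N+1}\varrho.
\end{equation}
The variable $D_\delta$ has moments of all orders.

\underline{Step 3.} (Steering) Almost surely there is no switch at $T$. By density, we may thus assume that $\xi$ takes finitely many values and is $\mathcal F_{T-\delta}$-measurable for all small $\delta$. Fix $r\geq\max\{r_0,|x|,\sup|\xi|+2\}$. Put
\[D:=\mu^{N+1}r,\qquad c_0:=1+\max_\gamma\sup_{|y|\leq r}|f_\gamma(y)|.\]
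Let $\delta$ be small, with $c_0\delta\leq1$, and let $0<\tau\leq\delta/2$.

Use the guard on $[0,T-\delta]$. If $|X_{T-\delta}|>1/\delta$, continue with it until $T$. Otherwise, apply a step control of duration at most $\tau$ which, in the mode $\Gamma_{T-\delta}$, brings $X_{T-\delta}$ within $\delta$ of $\xi$. Such a control exists by assertion 1 of Proposition \ref{PropLoop}. Cutting the ball of radius $1/\delta$ into small cells shows that it can be chosen measurably from a finite list. Restart the guard when this control ends, or at the first switch if that comes earlier.

Let $\Omega_1$ be the event that this steering control meets a switch. Then $\Pb(\Omega_1)\leq\Lambda\tau$, and $|X_T|\leq D_\delta$ on $\Omega_1$ by (\ref{guard2}). Outside $\Omega_1$, we have $|X_T|\leq D$ by (\ref{guard1}). Let $\Omega_2$ be the event that $D>1/\delta$ or that a switch occurs in $[T-\delta,T]$. Outside $\Omega_2$, the steering is completed and no descent follows it, so $|X_T-\xi|\leq c_0\delta$. Therefore
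\[\|X_T-\xi\|_p\leq c_0\delta+\|(D+r)\ind_{\Omega_2}\|_p+\|(D_\delta+r)\ind_{\Omega_1}\|_p.\]
The first two terms are small for small $\delta$, independently of $\tau$. For fixed $\delta$, the last term tends to $0$ with $\tau$.

For fixed $\delta$ and $\tau$, the steering controls and their trajectories are bounded. By (\ref{guard1}), $\sup_t|X_t|$ and $\sup_t|u_t|$ are then bounded by a constant multiple of $\mu^{mN}$. They have moments of all orders, and in particular $u$ is admissible.

\medskip
\textbf{2.} On $\{N=0\}$, an admissible control coincides with a non-random square-integrable function, and the state solves (\ref{hom}) for the pair $(P_{\gamma_0},B_{\gamma_0})$. Step controls are dense among such functions. If all constant targets were approximately reachable from all $x$, the attainable sets of (\ref{hom}) would therefore be dense. The pair would then be controllable, by Proposition \ref{PropHom}.
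\end{proof}

\end{document}
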